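# Optimal Transport Limits of Distributed Safety Critical Control among Uncontrollable Agents with Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how tight a coupled safety constraint can be when a multi-agent system (MAS) with bounded inputs must compensate for uncontrollable agents. The constraint keeps one coupled output within a given margin, the network has known constant delays, and measurements are noise-free. For single integrators whose output is a weighted sum of positions, the least margin that any distributed controller can guarantee is found exactly. It is the optimal cost of transporting the input bounds of the uncontrollable agents onto those of the controllable agents, with delay as the cost. A linear law in which each agent broadcasts one weighted average attains it. For nonlinear control-affine agents with a regular scalar output that the team can steer in both directions, the formula holds up to a term quadratic in the delay, even when the output is not separable. For chains of $r$ integrators with spare capacity, a transport cost of order $r$ gives the margin within a factor that depends only on $r$. Finally, unknown quantized bounds are treated for scalar single integrators on undirected networks of $N$ agents, each sensing its own uncontrollable agent. One controller is within a factor $O(\log^2N)$ of the optimum, and a loss of $\Omega(\log N/\log\log N)$ is unavoidable on complete graphs.

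## I. INTRODUCTION

Control barrier functions (CBFs) turn a safety requirement into an input constraint, which is usually enforced by a quadratic program (QP) [1]. In a MAS this constraint couples several agents. It can be divided among them by a fixed rule [2] or by online negotiation [3], [4]. Recent work chooses the division so that the local QPs remain feasible under input bounds [5], [6].

Uncontrollable agents make the problem harder, since no share of the constraint can be assigned to them. Peng, Wang, Yan and Yu [7] let the controllable agents compensate for them by combining a distributed observer with a reconstructed CBF. The reconstruction error is kept in a band whose final width is chosen freely. However, every controllable agent is assumed to know the current value of the coupled CBF, communication is instantaneous, and the analyzed QP has no input limits.

When information travels at finite speed and inputs are limited, the agents that notice a disturbance first may be too weak to cancel it, while the others learn of it late. Two questions then arise. How tight a constraint can any distributed scheme enforce? Which agents should compensate for which uncontrollable agents?

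Existing results on delays do not answer these questions. Sufficient disturbance tolerances for particular delayed safety filters are derived in [8]. The optimal peak error of one scalar loop with delay and quantization is known [9]. Optimal costs of delayed networks are known for quadratic criteria without input limits [10], [11]. Delayed inventory systems with bounded demand are studied in [12], and affine policies are optimal for a centralized one-dimensional minimax problem [13]. To our knowledge, the least enforceable safety margin of a delayed network with input limits has not been characterized.

**Contributions:** Both questions are answered for one coupled output, known constant delays and noise-free measurements.

- For single integrators with a weighted-sum output, the least margin over all distributed controllers, including nonlinear ones with unlimited memory and bandwidth, equals an optimal transport cost (Theorem 1). This holds for every strongly connected network and all delays. If a scalar output is also measured directly, a modified cost is correct within a factor of two (Proposition 2).
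- For nonlinear agents and a possibly non-separable scalar output satisfying Assumption 3, the formula is exact to first order in the delay. Local QPs that are always feasible attain it to that order (Theorem 2).
- For chains of $r$ integrators with spare capacity, the margin is determined within the factor $2(r-1)^{r-1}$, whatever the network size (Theorem 3).
- In the scalar, undirected and quantized setting of Assumption 4, not knowing the bounds of the uncontrollable agents costs a worst-case factor between $\Omega(\log N/\log\log N)$ and $O(\log^2N)$ (Theorem 4).

Several tools are borrowed. Reading dual variables as times goes back to the dynamic flows of Ford and Fulkerson [14]. Theorem 3 uses classical Chebyshev extrapolation [15]. The controller in Theorem 4 adapts the random trees and random reassignment of online metric matching [16], [17] to delayed information.

Section II formulates the problem. Section III contains the lower bounds and the controllers. Section IV works out a case study, and Section V concludes.

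**Notation:** $\|\cdot\|$ is the Euclidean norm, $z^+=\max\{z,0\}$, and $H_N=\sum_{k=1}^N1/k$. For a vector $c$ and an index set $A$, $c(A)=\sum_{i\in A}c_i$. Inputs are measurable, and relations between inputs or derivatives hold almost everywhere. Auxiliary signals are zero at negative times.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph Theory

Let $\mathcal N=\{1,\dots,N\}$ be the controllable agents, $\mathcal V$ the finite set of uncontrollable agents, and $\mathcal N^+=\mathcal N\cup\mathcal V$. A link $(j,i)\in\mathcal E$ carries information from $j\in\mathcal N^+$ to $i\in\mathcal N$ with a known constant delay $\tau_{ij}$.

For $j\in\mathcal N$ it is a communication link, and $\tau_{ij}>0$. For $j\in\mathcal V$ it is a sensing link, and $\tau_{ij}\ge0$. A sensing link provides $x_j$ and $\dot x_j$, and hence an input that reproduces the observed motion. We identify this input with $u_j$.

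Let $d_{ij}$ be the least total delay of a path from $j$ to $i$, with $d_{ii}=0$, and let $\tau=\max d_{ij}$. Unless stated otherwise, $i$ ranges over $\mathcal N$, $l$ over $\mathcal V$, and $j$ over $\mathcal N^+$.

### B. System Dynamics and Control Barrier Functions

The agents and their coupled output are

$$\dot x_j=f_j(x_j)+g_j(x_j)u_j,\quad u_j\in\mathcal U_j,\qquad y=\varphi(x)\in\mathbb R^p. \tag{1}$$

Here $x$ is the stacked state, $f_j$ and $g_j$ are locally Lipschitz, $\mathcal U_j$ is nonempty, compact and convex, and $\varphi$ is continuously differentiable. For a *margin* $\mu\ge0$, safety is described by the coupled barrier

$$h(x)=\mu^2-\|\varphi(x)\|^2\ge0. \tag{2}$$

The constraints $d_f^2-\|\boldsymbol p_i-\boldsymbol p_j\|^2\ge0$ in [7] have this form.

Suppose that each agent is a chain of $r$ integrators in $\mathbb R^p$ with a norm-bounded input, and that $y$ is a weighted sum of positions. Absorbing the weights into the inputs gives the *additive model*

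$$y^{(r)}=\sum_iv_i+\sum_lv_l,\qquad \|v_i\|\le c_i,\quad\|v_l\|\le m_l. \tag{3}$$

We call $c_i$ the capacity of agent $i$. In this model we write $v_l=m_ls_l$ with $\|s_l\|\le1$, and $s_l=0$ if $m_l=0$.

### C. Problem Statement

**Definition 1.** Fix an initial state known to all agents. A *distributed controller* assigns admissible inputs $(u_i)$ to every admissible choice of $(u_l)$, subject to the following rule for all $i$ and $t$. If two choices of $u_l$ agree on $[0,t-d_{il}]$ for every $l$, then the resulting inputs $u_i$ agree on $[0,t]$.

Every well-posed deterministic protocol on the network has this property, whatever its observers, messages and adaptive laws.

**Definition 2.** A margin $\mu$ is *achievable* if, from every initial state with $y(0)=0$, some distributed controller guarantees (2) for all $t\ge0$ and all admissible $(u_l)$. In (3), the first $r-1$ derivatives of $y$ also start at zero. The infimum of the achievable margins is denoted by $\mu^\star$.

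The objective is to determine $\mu^\star$ and to construct controllers that attain it.

**Remark 1.** For a one-sided barrier $h_0\ge0$, the choice $\varphi=h_0-\mu$ turns (2) into $0\le h_0\le2\mu$. The margin then measures how far a safe team must be prepared to retreat from the boundary. Our lower bounds concern this two-sided requirement. They do not apply if unlimited retreat is acceptable.

For (1) with $p=1$, we have $\dot y=\sum_jv_j(x,u_j)$, where

$$v_j(x,u_j)=\frac{\partial\varphi}{\partial x_j}(x)\big(f_j(x_j)+g_j(x_j)u_j\big).$$

The set $v_j(x,\mathcal U_j)$ is an interval. Denote its center by $\beta_j(x)$, and put $\beta=\sum_j\beta_j$. Denote its half-length by $c_j(x)$ if $j\in\mathcal N$ and by $m_j(x)$ if $j\in\mathcal V$.

Assumption 1 is used throughout. The others are used only where stated.

**Assumption 1.** The communication graph is strongly connected, and every uncontrollable agent has a sensing link.

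**Assumption 2.** In (3), $c_i>0$ for all $i$, and $m(\mathcal V)\le c(\mathcal N)$.

**Assumption 3.** In (1), $p=1$ and $\mathcal Z=\{\varphi=0\}$ is nonempty. There are $\epsilon,\gamma>0$ such that, on $\mathcal S=\{|\varphi|\le\epsilon\}$, the functions $f_j,g_j,\nabla\varphi$ are bounded and Lipschitz, and

$$\sum_ic_i(x)-\sum_lm_l(x)\ge|\beta(x)|+\gamma. \tag{4}$$

**Assumption 4.** In (3), $p=r=1$ and $N\ge2$. Communication links are undirected, with the same delay in both directions. There are $N$ uncontrollable agents, and agent $N+i$ is sensed only by agent $i$, without delay. All $c_i$ and $m_l$ are integer multiples of a known quantum, normalized to one.

**Remark 2.** Condition (4) says that a centralized team can make $\dot y\ge\gamma$, and can also make $\dot y\le-\gamma$, whatever the uncontrollable agents do. No additive structure of $\varphi$ is required.

For $m,c\ge0$ with $m(\mathcal V)\le c(\mathcal N)$, define the transport cost

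$$W(m,c,d)=\min\Big\{\sum_{i,l}\pi_{il}d_{il}:\ \pi\ge0,\ \sum_i\pi_{il}=m_l,\ \sum_l\pi_{il}\le c_i\Big\}. \tag{5}$$

A feasible $\pi$ is called a *plan*. Three known facts are needed.

**Lemma 1.** $W(m,c,d)$ is the maximum of $\sum_lm_la_l-\sum_ic_ib_i$ subject to

$$a,b\ge0,\qquad a_l\le b_i+d_{il}\quad\text{for all }i,l. \tag{6}$$

There is a maximizer with all entries in $[0,\tau]$.

*Proof.* Linear programming duality gives the formula with $a$ unrestricted in sign. Take a maximizer and subtract $\min_ib_i$ from every entry of $a$ and $b$. The objective does not decrease, since $m(\mathcal V)\le c(\mathcal N)$. Next raise $a_l$ to $\min_i(b_i+d_{il})\in[0,\tau]$. Finally lower $b_i$ to $\max_l(a_l-d_{il})^+\le\tau$. ∎

**Lemma 2.** For fixed $d$, an optimal plan can be chosen as a Lipschitz function of $(m,c)$.

*Proof.* The solution set of a linear program is Lipschitz, in Hausdorff distance, as a function of its right-hand side [18]. Here that set is compact and convex. Its Steiner point belongs to it and is Lipschitz in Hausdorff distance [19]. ∎

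**Lemma 3 ([20]).** Let $d$ be a metric on $N\ge2$ points. There are numbers $D_k=2^kD_0>0$ and random nested partitions $\mathcal P_0,\dots,\mathcal P_J$, running from singletons to the whole set, with two properties.

1. Every cell of $\mathcal P_k$ has diameter at most $D_k$.
2. Put $d'_{ii}=0$. For $i\ne j$, put $d'_{ij}=D_k$ for the least $k$ at which $i$ and $j$ share a cell. Then $\mathbb E\,d'_{ij}\le C(\log N)d_{ij}$ for an absolute constant $C$.

## III. MAIN RESULTS

### A. A Lower Bound for All Distributed Controllers

The dual variables in (6) describe a coordinated maneuver. Uncontrollable agent $l$ starts to move $a_l$ time units before a chosen instant, which leaves agent $i$ at most $b_i$ time units to react.

**Proposition 1.** Consider (3) with any nonnegative matrix $(d_{il})$ in Definition 1. If $(a,b)$ satisfies (6), then every achievable margin satisfies

$$\mu\ge\frac1{r!}\Big(\sum_lm_la_l^r-\sum_ic_ib_i^r\Big).$$

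*Proof.* Fix a unit vector $\nu$ and a time $T$ larger than all entries of $a$ and $b$. Consider two scenarios, in which $v_l^\pm=0$ before time $T-a_l$ and $v_l^\pm=\pm m_l\nu$ afterwards.

Since $T-b_i-d_{il}\le T-a_l$, Definition 1 gives $v_i^+=v_i^-$ on $[0,T-b_i]$. At later times $\|v_i^+-v_i^-\|\le2c_i$. From

$$y^\pm(T)=\int_0^T\frac{(T-t)^{r-1}}{(r-1)!}\sum_jv_j^\pm(t)\,dt$$

we obtain

$$2\mu\ge\|y^+(T)-y^-(T)\|\ge\frac2{r!}\Big(\sum_lm_la_l^r-\sum_ic_ib_i^r\Big).\qquad∎$$

Taking all entries of $a$ and $b$ equal and large shows that no margin is achievable when $m(\mathcal V)>c(\mathcal N)$. Moreover, the two scenarios do not depend on the controller. A randomized controller that attempts a smaller margin therefore fails in one of them with probability at least $1/2$.

### B. Design of the Optimal Distributed Safety Controller

Let $r=1$, let $\pi$ be an optimal plan, and put $\bar\pi_i=\sum_l\pi_{il}$. Route each amount $\pi_{il}$ along a fastest path from $l$ to $i$. Let $F_{ij}$ be the resulting flow on link $(j,i)$, and let $F_i=\sum_jF_{ij}$ be the inflow of agent $i$.

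Agent $i$ broadcasts a signal $s_i$ and applies an input $v_i$, given by

$$s_i(t)=\sum_{j:(j,i)\in\mathcal E}\frac{F_{ij}}{F_i}\,s_j(t-\tau_{ij}),\qquad v_i(t)=-\bar\pi_is_i(t). \tag{7}$$

If $F_i=0$, it sets $s_i=0$.

**Theorem 1.** Consider (3) with $r=1$ under Assumptions 1 and 2. A margin $\mu$ is achievable if and only if

$$\mu\ge W(m,c,d).$$

Controller (7) attains the margin $W(m,c,d)$.

*Proof.* Necessity follows from Proposition 1 and Lemma 1.

Communication delays are positive, so (7) defines the signals recursively in time. Each $s_i$ is zero or a convex combination of vectors of norm at most one. Hence $\|s_i\|\le1$ and $\|v_i\|\le\bar\pi_i\le c_i$.

Define the amount of signal in transit by

$$B(t)=\sum_{(j,i)\in\mathcal E}F_{ij}\int_{t-\tau_{ij}}^ts_j(t')\,dt'.$$

The outflow of $l$ is $m_l$, and the outflow of $i$ is $F_i-\bar\pi_i$. Using (7),

$$\dot B=\sum_lm_ls_l+\sum_i(F_i-\bar\pi_i)s_i-\sum_iF_is_i=\sum_lv_l+\sum_iv_i=\dot y.$$

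Since $B(0)=y(0)=0$, it follows that

$$\|y(t)\|=\|B(t)\|\le\sum_{(j,i)\in\mathcal E}F_{ij}\tau_{ij}=\sum_{i,l}\pi_{il}d_{il}=W(m,c,d).\qquad∎$$

**Remark 3.** The weights in (7) are computed offline. Online, each agent broadcasts one vector in $\mathbb R^p$ and keeps no estimates of the other agents' states. No richer exchange of information can lower the margin. If $m(\mathcal V)=c(\mathcal N)$ and the delays come from a metric, then $\mu^\star$ is the Wasserstein-1 distance between $m$ and $c$.

We next examine the assumption in [7] that the barrier value is measured. For $p=1$, (2) is equivalent to the two barriers $\mu\pm y\ge0$, and measuring either one gives $y$. Suppose that this measurement reaches agent $i$ with least delay $\delta_i>0$. Thus $v_i$ on $[0,t]$ may also depend on $y$ on $[0,t-\delta_i]$.

**Proposition 2.** Consider (3) with $p=r=1$ under Assumptions 1 and 2, with this additional measurement. Put $\tilde d_{il}=\min\{d_{il},\delta_i\}$. Then

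$$W(m,c,\tilde d)\le\mu^\star\le2W(m,c,\tilde d).$$

*Proof.* By causality, $y$ on $[0,t-\delta_i]$ is determined by the uncontrollable inputs on that interval. Every controller therefore satisfies Definition 1 with $\tilde d$. Proposition 1 and Lemma 1 give the lower bound.

For the upper bound, let $\pi$ be optimal for $\tilde d$. Call a pair $(i,l)$ *direct* if $d_{il}\le\delta_i$ and *pooled* otherwise. Split the optimal cost accordingly as $W_{\rm dir}+W_{\rm pool}$. Let $q_i$ be the sum of $\pi_{il}$ over the pooled pairs of agent $i$, and let $q=\sum_iq_i$. Define

$$P(t)=\sum_{\rm pooled}\pi_{il}\int_0^ts_l,\qquad R(t)=\sum_{\rm direct}\pi_{il}\int_{t-d_{il}}^ts_l.$$

Then $|\dot P|\le q$ and $|R|\le W_{\rm dir}$.

Let $Q$ solve $\dot Q\in q\operatorname{Sgn}(P+R-Q)$ with $Q(0)=0$, where $\operatorname{Sgn}(0)=[-1,1]$. This monotone inclusion has a unique solution. Whenever $P-Q>W_{\rm dir}$, we have $\dot Q=q\ge\dot P$. Together with the symmetric statement, this gives $|P-Q|\le W_{\rm dir}$.

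Apply

$$v_i(t)=-\sum_{l:(i,l)\ {\rm direct}}\pi_{il}s_l(t-d_{il})-\frac{q_i}{q}\dot Q(t-\delta_i),$$

omitting the terms in $Q$ if $q=0$. Then $|v_i|\le c_i$, and

$$y(t)=P(t)+R(t)-\sum_i\frac{q_i}qQ(t-\delta_i).$$

This identity recovers $P+R$, and hence $Q$, causally from $y$ in steps of length $\min_i\delta_i$. The controller thus uses only available information. Finally,

$$|y|\le|R|+|P-Q|+\sum_iq_i\delta_i\le2W_{\rm dir}+W_{\rm pool}.\qquad∎$$

In particular, the margin tends to zero as all $\delta_i$ tend to zero, which is the setting of [7]. The measurement brings no gain if $\delta_i\ge\max_ld_{il}$ for all $i$.

### C. Design for Nonlinear Agents and Non-Separable Constraints

Consider (1) under Assumption 3. All link delays are scaled by a common factor, so that $d=\tau\bar d$ with $\bar d$ fixed and $\tau>0$. Put

$$W(x)=W(m(x),c(x),d),\qquad W^\star=\sup_{x\in\mathcal Z}W(x).$$

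Both quantities are proportional to $\tau$. The functions $m_l,c_i,\beta_j$ are bounded and Lipschitz on $\mathcal S$. Lemma 2 therefore gives an optimal plan $\pi(x)$ that is Lipschitz on $\mathcal S$ and independent of $\tau$. The share of agent $i$ in the unused capacity is

$$\lambda_i(x)=\frac{c_i(x)-\sum_l\pi_{il}(x)}{\sum_{k\in\mathcal N}c_k(x)-\sum_lm_l(x)}.$$

These shares are nonnegative and sum to one.

The agents relay states and inputs, so all of them know $\xi(t)=x((t-\tau)^+)$ at time $t$. Below, $\beta_j,\beta,m_l,c_i,\pi_{il},\lambda_i$ are evaluated at $\xi(t)$. Define $s_l(t)\in[-1,1]$ by $v_l(\xi,u_l)=\beta_l+m_ls_l$, with $s_l=0$ if $m_l=0$. Put $I_{il}(t)=\int_{t-d_{il}}^ts_l$, and define the mismatch

$$e(t)=\dot y(t)-\sum_jv_j(\xi(t),u_j(t))-\sum_{i,l}I_{il}(t)\frac{d}{dt}\pi_{il}(\xi(t)). \tag{8}$$

Every agent can compute $e(t-\tau)$ at time $t$. Given a locally Lipschitz nominal input, agent $i$ solves the QP

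$$\begin{aligned}u_i={}&\arg\min_{\nu\in\mathcal U_i}\ \|\nu-u_{i,\rm nom}(x_i)\|^2\\ &\text{s.t.}\quad v_i(\xi,\nu)=\beta_i-\sum_l\pi_{il}s_l(t-d_{il})-\lambda_i\big(\beta+e(t-\tau)\big).\end{aligned} \tag{9}$$

**Theorem 2.** Consider (1) under Assumptions 1 and 3, with $d=\tau\bar d$. There are $K,\tau_0>0$, depending on the system and on $\bar d$, such that for $0<\tau\le\tau_0$:

1. The QPs (9) are always feasible and guarantee $|y(t)|\le W^\star+K\tau^2$ for all $t\ge0$, from every initial state in $\mathcal Z$.
2. No margin below $W^\star-K\tau^2$ is achievable.

Consequently, $\mu^\star=W^\star+O(\tau^2)$.

*Proof.* All constants below are independent of $\tau$, of the initial state and of the inputs.

1) As long as $x$ has remained in $\mathcal S$, its speed is bounded. Hence $\|x-\xi\|=O(\tau)$, and $\pi(\xi(t))$ has a bounded derivative. Since $|I_{il}|\le\tau$, (8) gives $|e|\le K_1\tau$ for any admissible inputs.

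Take $\tau_0\le\gamma/K_1$. By (4), the right-hand side of the constraint in (9) differs from $\beta_i$ by at most

$$\sum_l\pi_{il}+\lambda_i(|\beta|+\gamma)\le c_i.$$

Thus (9) is feasible. Its solution is the projection of $u_{i,\rm nom}(x_i)$ onto a compact convex set that depends measurably on $t$. The closed loop can therefore be solved uniquely in steps of length $\tau$, and it satisfies Definition 1.

Summing the constraints in (9) and using $\sum_i\pi_{il}=m_l$ yields

$$\sum_jv_j(\xi,u_j)=\sum_{i,l}\pi_{il}\dot I_{il}-e(t-\tau).$$

Substituting this into (8) and integrating gives

$$y(t)=\sum_{i,l}\pi_{il}(\xi(t))I_{il}(t)+\int_{t-\tau}^te.$$

Therefore

$$|y(t)|\le W(\xi(t))+K_1\tau^2. \tag{10}$$

The right-hand side is $O(\tau)$ uniformly on $\mathcal S$. For small $\tau_0$ it is less than $\epsilon$, so the solution never leaves $\mathcal S$ and exists for all time.

By (4) and the boundedness of $g_i$ and $\mathcal U_i$, the norm $\|\nabla\varphi\|$ is bounded away from zero on $\mathcal S$. Following the field $\pm\nabla\varphi/\|\nabla\varphi\|^2$ to the zero level shows that $\operatorname{dist}(\xi,\mathcal Z)=O(|\varphi(\xi)|)=O(\tau)$. The Lipschitz constant of $W$ on $\mathcal S$ is $O(\tau)$. Hence $W(\xi)\le W^\star+O(\tau^2)$, and (10) proves the claim.

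2) Let $\mu$ be achievable. We may assume $\mu\le W^\star$, so that $\mu<\epsilon$ for small $\tau_0$. Fix $x^0\in\mathcal Z$. Let $(a,b)$ be the maximizer of Lemma 1 for $(m(x^0),c(x^0))$, with entries in $[0,\tau]$.

Consider two scenarios that start at $x^0$. Agent $l$ applies the same input in both until time $\tau-a_l$. It then applies a maximizer of $v_l(x^0,\cdot)$ in one scenario and a minimizer in the other. By (6), the inputs of agent $i$ agree until time $\tau-b_i$.

Both trajectories stay in $\mathcal S$. On $[0,\tau]$ they are therefore within $O(\tau)$ of $x^0$, and $\dot y=\sum_jv_j(x^0,u_j)+O(\tau)$. It follows that

$$2\mu\ge y^+(\tau)-y^-(\tau)\ge2\sum_lm_l(x^0)a_l-2\sum_ic_i(x^0)b_i-O(\tau^2)=2W(x^0)-O(\tau^2).$$

Taking the supremum over $x^0$ completes the proof. ∎

### D. Design for High Relative Degree

Consider (3) with $r\ge2$, and put $n=r-1$. An agent that reacts late must now also recover lost velocity, which requires spare capacity. Suppose that agent $i$ reserves the capacity $\kappa_{il}\pi_{il}$, with $\kappa_{il}>1$, to serve the amount $\pi_{il}$. Define $\psi(\kappa)=(1-\kappa^{-1/n})^{-n}$ and

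$$W_r=\inf\Big\{\frac1{r!}\sum_{i,l}\pi_{il}d_{il}^{\,r}\psi(\kappa_{il}):\ \pi\ge0,\ \kappa_{il}>1,\ \sum_i\pi_{il}=m_l,\ \sum_l\kappa_{il}\pi_{il}\le c_i\Big\}. \tag{11}$$

Fix a feasible $(\pi,\kappa)$, and let $T_n$ be the Chebyshev polynomial of degree $n$. For a pair with $d_{il}>0$, choose $\zeta>1$ such that $T_n(\zeta)=\kappa_{il}$, and set

$$t_k^{il}=d_{il}\,\frac{\zeta-\cos(k\pi/n)}{\zeta-1}\ge d_{il},\qquad k=0,\dots,n.$$

Let $\omega_k^{il}$ be the value at zero of the $k$th Lagrange basis polynomial for these nodes. If $d_{il}=0$, use the single node $0$ with weight one. The controller is

$$v_i(t)=-\sum_l\pi_{il}\sum_k\omega_k^{il}s_l(t-t_k^{il}). \tag{12}$$

**Theorem 3.** Consider (3) with $r\ge2$ under Assumptions 1 and 2, and suppose that $m(\mathcal V)<c(\mathcal N)$. Then

$$W_r\le\mu^\star\le2(r-1)^{r-1}W_r.$$

In particular, the factor is two for double integrators.

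*Proof.* *Lower bound.* The function $\psi$ is convex, being a convex decreasing function of the concave function $1-\kappa^{-1/n}$. Hence (11) is a convex program in the variables $(\pi_{il},\kappa_{il}\pi_{il})$. Its capacity constraints hold strictly for $\pi_{il}=m_lc_i/c(\mathcal N)$ and $\kappa_{il}$ close to one. Strong duality, with the multipliers written as $b_i^r$, gives

$$r!\,W_r=\max_{b\ge0}\Big\{\sum_lm_l\min_i\inf_{\kappa>1}\big[d_{il}^{\,r}\psi(\kappa)+\kappa b_i^r\big]-\sum_ic_ib_i^r\Big\}.$$

With $\vartheta=\kappa^{-1/n}$, the bracket equals $d_{il}^{\,r}/(1-\vartheta)^n+b_i^r/\vartheta^n$. By Jensen's inequality it is at least $(b_i+d_{il})^r$. This value is attained at $\vartheta=b_i/(b_i+d_{il})$, or in the limit if $b_id_{il}=0$. Proposition 1 with $a_l=\min_i(b_i+d_{il})$ now gives $\mu^\star\ge W_r$.

*Upper bound.* Fix a pair with $d_{il}>0$ and drop its indices. The weight $\omega_k$ has sign $(-1)^k$. The polynomial $T_n(\zeta-(\zeta-1)t/d)$ equals $(-1)^k$ at $t_k$ and $\kappa$ at zero. Hence $\sum_k|\omega_k|=\kappa$, and (12) respects the capacities.

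Let $z_l$ be the $r$-fold integral of $s_l$, vanishing for $t\le0$. Then

$$y(t)=\sum_{i,l}\pi_{il}\Big[z_l(t)-\sum_k\omega_k^{il}z_l(t-t_k^{il})\Big].$$

The bracket vanishes if $d_{il}=0$. Otherwise it is a polynomial interpolation error. Since $\|z_l^{(r)}\|\le1$, its norm is at most $\prod_{k=0}^nt_k/r!$.

It remains to bound this product. Integrating $\tanh(n\alpha)\le n\tanh\alpha$ gives $\cosh(n\alpha)\le(\cosh\alpha)^{n^2}$ for $\alpha\ge0$. Thus $\kappa\le\zeta^{n^2}$, and

$$1-\kappa^{-1/n}\le1-\zeta^{-n}\le n(\zeta-1)/\zeta.$$

Since $t_0=d$, we obtain

$$\frac{\prod_{k=0}^nt_k}{d^{\,r}\psi(\kappa)}\le n^n\prod_{k=1}^n\Big(1-\frac{\cos(k\pi/n)}{\zeta}\Big)\le2n^n.$$

In the last step, the factors $k$ and $n-k$ have product at most one for $1\le k<n$, and the factor $k=n$ is at most two. Thus (12) achieves $2n^n$ times the objective in (11). Taking the infimum completes the proof. ∎

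**Remark 4.** Suppose that all $d_{il}\ge d_0>0$ and $c(\mathcal N)=(1+\eta)m(\mathcal V)$. Jensen's inequality in (11) gives $W_r\ge m(\mathcal V)d_0^r\psi(1+\eta)/r!$, which grows like $\eta^{-(r-1)}$ as $\eta\to0$. By contrast, Theorem 1 needs no spare capacity.

### E. Design for Unknown Bounds

The preceding controllers use the bounds $m_l$, whereas the input bound in [7] is unknown. We now quantify the cost of not knowing them, under Assumption 4.

In this subsection $j$ ranges over $\mathcal N$. We write $w_j=v_{N+j}$ and denote its bound by $m_j$. The delay from this agent to $i$ is the metric $d_{ij}$. A controller that does not depend on $m$ has *ratio* $\Gamma$ if

$$|y(t)|\le\Gamma\,W(m,c,d)\quad\text{for all }t\ge0,$$

for every integer vector $m\ge0$ with $m(\mathcal N)\le c(\mathcal N)$ and all inputs $|w_j|\le m_j$.

We first describe a randomized protocol, based on partitions drawn from Lemma 3.

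*Tokens.* Split $w_j$ into layers indexed by $\theta=(j,q)$, $1\le q\le c(\mathcal N)$:

$$s_\theta=\operatorname{sgn}(w_j)\min\{1,(|w_j|-q+1)^+\}.$$

Token $\theta$ is born at agent $j$ at time $\inf\{t:\int_0^t|s_\theta|>0\}$. At most $m_j$ tokens are ever born there.

*Priorities.* A token passes through stages $k=0,1,\dots$. The pairs $(k,\theta)$ are ranked lexicographically, with smaller pairs preferred. Agent $i$ holds the best $c_i$ pairs that have reached it and releases the others. It is *closed* to a pair once $c_i$ better pairs have reached it. All arrivals are announced over the network.

*Search.* In stage $0$, a token arrives at its origin at birth. If released, it starts stage $1$. Stage $k\ge1$ takes place in the cell $A\in\mathcal P_k$ that contains the origin. It uses an independent, uniformly random ordering of $A$ attached to the pair $(k,\theta)$.

When the token starts this stage or is released, say at time $t$, it waits for a time $D_k$. It then knows which agents of $A$ were closed to it at time $t$. If all were closed, it starts stage $k+1$. Otherwise it travels to the first agent in its ordering that was not closed, taking exactly the time $D_k$.

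*Inputs.* Let $\Lambda_\theta(t)$ be the total time since birth during which token $\theta$ has not been held. Each agent applies the sum of $-s_\theta(t-\Lambda_\theta(t))$ over the tokens that it holds. These values are available to it, because $\Lambda_\theta$ is at least the travel time from the origin. Also $|v_i|\le c_i$.

There are finitely many random choices. The final, deterministic controller simulates all of them and applies the mean input.

**Theorem 4.** Under Assumptions 1, 2 and 4:

1. The controller above has ratio $O(\log^2N)$, with an absolute constant.
2. On the complete graph with unit delays and unit capacities, every ratio satisfies $(4\Gamma+3)^{2\Gamma+1}>N-1$. Hence $\Gamma=\Omega(\log N/\log\log N)$.

*Proof.* 1) Fix $m$, the inputs $w$ and the partitions. After the birth of $\theta$, the function $t-\Lambda_\theta(t)$ advances at unit rate while the token is held and is constant otherwise. The net contribution of layer $\theta$ to $y(t)$ is therefore $\int_{t-\Lambda_\theta(t)}^ts_\theta$. Thus

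$$|y(t)|\le\sum_\theta\Lambda_\theta(\infty). \tag{13}$$

*Number of searches.* Put $X_k=\sum_{A\in\mathcal P_k}(m(A)-c(A))^+$. We claim that at most $X_k$ tokens start stage $k+1$.

Suppose that a token born in $A\in\mathcal P_k$ does so. From then on, every $i\in A$ holds $c_i$ pairs of stage at most $k$, all belonging to tokens born in $A$. Each pair visits each agent at most once, so the process eventually stops. At that point, $c(A)$ distinct tokens born in $A$ are held permanently in stages at most $k$. At most $m(A)-c(A)$ others remain, which proves the claim. Since $X_J=0$, no token goes beyond stage $J$.

*Duration of a search.* Fix a pair $(k,\theta)$ with $k\ge1$. Let $\sigma_i\in[0,\infty]$ be the time at which agent $i$ closes to it. By induction on the ranking, these times, and whether and when the pair starts, depend only on the orderings of better pairs. Condition on those orderings.

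The token travels to $i$ only if $\sigma_i$ is strictly larger than $\sigma_{i'}$ for every $i'$ that precedes $i$ in its ordering. At position $q$ this has probability at most $1/q$. The expected number of trips is thus at most $H_N$. Each trip takes $2D_k$ including the wait, and there is at most one further wait. Summing over the pairs gives

$$\mathbb E\sum_\theta\Lambda_\theta(\infty)\le(2H_N+1)\sum_{k=1}^JD_kX_{k-1}. \tag{14}$$

*Comparison with the optimum.* Let $\pi$ be optimal for $d$. It moves at least $X_{k-1}$ between different cells of $\mathcal P_{k-1}$. Two agents with $d'_{ij}=D_k$ are separated exactly in $\mathcal P_0,\dots,\mathcal P_{k-1}$, and $D_1+\dots+D_k\le2D_k$. Therefore

$$\sum_{k=1}^JD_kX_{k-1}\le2\sum_{i,j}\pi_{ij}d'_{ij}.$$

By Lemma 3, the mean of the right-hand side over the partitions is at most $2C(\log N)W(m,c,d)$. Averaging the inputs preserves their bounds and averages $y$. Together with (13) and (14), this gives the ratio $2C(2H_N+1)\log N$.

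2) Let $w_1\equiv2$. We construct nonempty sets $S_0=\{2,\dots,N\}\supseteq S_1\supseteq\cdots$. During $[k-1,k)$, we set $w_j=0$ for $j\in S_k$ and $w_j=1$ for the other $j\ge2$.

Every scenario considered below is admissible for a vector $m$ with $m_1=2$, one entry equal to zero, and all other entries equal to one. Such a vector has $W=1$. Hence $|y|\le\Gamma$ in all these scenarios.

Suppose that the inputs are fixed up to time $k$. Consider first the continuation in which the idle set remains $S_k$. In this continuation, put

$$z_i=-\int_k^{k+1}v_i\le1,\qquad G=1+\sum_{i\notin S_k}(1-z_i)\ge1.$$

The increment of $y$ over $[k,k+1]$ is $G-\sum_{i\in S_k}z_i$, and it is at least $-2\Gamma$. Hence $\sum_{i\in S_k}z_i\le(1+2\Gamma)G$.

Let $M=\lceil2+4\Gamma\rceil$. Let $S_{k+1}$ consist of the $\lfloor|S_k|/M\rfloor$ members of $S_k$ with the smallest $z_i$. Then $\sum_{i\in S_{k+1}}z_i\le G/2$.

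Now switch $w_j$ to one at time $k$ for all $j\in S_k\setminus S_{k+1}$. Each of these agents contributes $w_j+v_j\ge0$. The inputs of all other agents are unchanged until time $k+1$, because of the unit delay. Thus $y$ increases by at least $G-G/2\ge1/2$.

This step can be performed $\lfloor\log_M(N-1)\rfloor$ times with nonempty sets. It follows that $\lfloor\log_M(N-1)\rfloor\le2\Gamma$, which proves the claim. ∎

## IV. CASE STUDY

The margins below are computed analytically. Consider a chain of $N$ single integrators, with $N$ even, unit link delays and unit capacities. Agent $j$ senses, without delay, an uncontrollable agent with a known bound $m_j$, where $\sum_jm_j=N$. The net flow across each link is then fixed, and Theorem 1 gives

$$\mu^\star=\sum_{k=1}^{N-1}\Big|\sum_{j\le k}(m_j-1)\Big|.$$

For comparison, suppose that every agent receives every disturbance along a fastest path and cancels the fraction $1/N$ of it. The worst-case error of this equal division is $\frac1N\sum_{i,j}m_j|i-j|$.

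| Bounds $m$ | Least margin $\mu^\star$ | Equal division |
|---|---|---|
| $(2,0,2,0,\dots,2,0)$ | $N/2$ | $(N^2-1)/3$ |
| $(2,\dots,2,0,\dots,0)$ | $N^2/4$ | $(N^2-1)/3$ |

The two cases have the same graph, the same capacities and the same total disturbance, yet their least margins differ by the factor $N/2$. No quantity built from these data alone, such as a Laplacian eigenvalue, can determine the margin.

In the first case, each disturbance is shared between two neighbors, and equal division loses a factor of about $2N/3$. In the second case, an optimal dual solution is $a_j=b_j=N-j$. The corresponding maneuver is a wave: each uncontrollable agent starts just as the news of the first one reaches its sensor.

For a non-separable example, let planar single integrators keep their centroid at a distance near $R>0$ from the centroid of the uncontrollable agents:

$$\varphi(x)=\Big\|\frac1N\sum_ix_i-\frac1{|\mathcal V|}\sum_lx_l\Big\|-R.$$

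Suppose that the speed limit $\bar u$ of the controllable agents exceeds the limit $\bar w$ of the others. Assumption 3 then holds with $\epsilon=R/2$, $\beta=0$, $c_i=\bar u/N$ and $m_l=\bar w/|\mathcal V|$. On any network satisfying Assumption 1, Theorem 2 gives $\mu^\star=W(m,c,d)+O(\tau^2)$.

## V. CONCLUSION

For one coupled output on a network with known constant delays, this paper has expressed the least enforceable safety margin through optimal transport. The formula is exact for the additive single-integrator model and exact to first order for nonlinear systems satisfying Assumption 3. Optimal plans decide which agents compensate for which uncontrollable agents, and optimal dual variables give the timing of the worst maneuver. For integrator chains, a related cost is correct within a factor that does not depend on the network.

Under Assumption 4, the worst-case cost of unknown bounds is unbounded but at most polylogarithmic in $N$. Its exact order remains open. Measurement noise, time-varying delays and several interacting constraints are not treated.
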